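# Euclidean movement minimization with a slightly longer range: one placement for every symmetric norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to move $m$ nodes in the plane so that their disk graph becomes connected, minimizing the longest movement (ConMax) or the total movement (ConSum). Anari, Fazli, Ghodsi and Safari gave an $O(m)$-approximation for each problem. We show that both factors become constant if the algorithm may use communication range $1+\varepsilon$ while the optimum uses range $1$. Moreover, one placement serves all objectives. In deterministic polynomial time we find a placement that is within $O(\varepsilon^{-2})$ of the optimum for the longest movement, and within $O(\varepsilon^{-4})$ for the total movement and for every other symmetric norm of the movements. Any such simultaneous guarantee must lose a factor $\Omega(\varepsilon^{-1/2})$, or $\Omega(\sqrt m)$ if the range is not enlarged. For range exactly $1$, we show that ConMax has no approximation factor below $2$ unless $\mathcal P=\mathcal{NP}$, improving the earlier bound $2-\frac{\sqrt2}{2}$.

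**Keywords** Movement minimization · Approximation algorithms · Resource augmentation · NP-hardness

## 1 Introduction

A team of robots is scattered in the plane, and two robots can exchange messages when they are within radio range of each other. The team has to relocate so that any robot can reach any other through a chain of such links. As is customary, we call the robots *pebbles*, and we allow several of them to share a position.

**Definition 1** A *placement* of $m$ pebbles is a tuple $x=(x_1,\dots,x_m)$ of points in $\mathbb R^2$. The graph $G_\lambda(x)$ has the pebbles as vertices and joins $i$ and $j$ when $|x_i-x_j|\le\lambda$. If this graph is connected, we say that $x$ is *connected at range $\lambda$*.

The input is a placement $p$ with rational coordinates. The *movement vector* of a placement $x$ is $d(x)=(|x_i-p_i|)_{i=1}^m$. Its largest entry $\mathrm{Max}(x)$ models time, and its sum $\mathrm{Sum}(x)$ models energy.

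**Definition 2** ConMax and ConSum ask for a placement that is connected at range $1$ and minimizes Max and Sum, respectively. We denote the optimal values by $OPT_{\max}$ and $OPT_{\rm sum}$.

A team usually cares about both time and energy, so we consider a whole family of objectives.

**Definition 3** A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

Max, Sum and all other $\ell_p$ norms are symmetric. So is $\mathrm{top}_k$, the sum of the $k$ largest absolute values of the entries.

### 1.1 Other works

Movement problems were introduced by Demaine et al. (2009), mainly for pebbles on a graph. On $n$-vertex graphs they proved an $\Omega(n^{1-\delta})$ inapproximability bound for ConSum. Berman et al. (2011) gave a constant-factor approximation for ConMax on graphs. Parameterized versions were studied by Demaine et al. (2014) and by Molter and Zehavi (2026).

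The closest work to ours is that of Anari et al. (2016). In the plane, they gave $O(m)$-approximations for ConMax and ConSum and proved that ConMax has no factor below $2-\frac{\sqrt2}2$ unless $\mathcal P=\mathcal{NP}$. They conjectured that both problems have constant-factor approximations. We know of no better published worst-case factors. Hanaka et al. (2026) solve ConSum on a line in $O(m\log m)$ time and prove that a weighted planar version is NP-hard. Lin and Ding (2026) give a branch-and-bound solver for ConMax. Chambers et al. (2017) fix the region available to each point and minimize the range.

Several of our ingredients have known origins. Dense areas serve as sources of spare pebbles in Demaine et al. (2009) and Berman et al. (2011). Cutting a graph at a light breadth-first layer goes back to Awerbuch (1985). Our fences are in the spirit of the patching lemma of Arora (1998). Approximating many norms at once, by way of the $\mathrm{top}_k$ norms, follows Azar et al. (2004) and Goel and Meyerson (2006).

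### 1.2 Our results

Our main result is Theorem 3 in Sect. 2.2. For $0<\varepsilon\le1/2$, we compute in polynomial time one placement $y$ in the plane, connected at range $1+\varepsilon$, such that

$$\mathrm{Max}(y)\le O(\varepsilon^{-2})\,OPT_{\max}\qquad\text{and}\qquad \mathrm{Sum}(y)\le O(\varepsilon^{-4})\,OPT_{\rm sum}.$$

The second bound holds for every symmetric norm. Thus any fixed increase in range replaces both $O(m)$ factors by constants. This proves the conjecture of Anari et al. in a relaxed form. It does not decide the conjecture at range exactly $1$.

In Sect. 2.1 we show that a simultaneous guarantee needs both the longer range and a polynomial dependence on $1/\varepsilon$. We also raise the inapproximability bound for ConMax to $2$.

In Sect. 2.3 we return to range $1$ and derive the factor $O(1+(m^2/OPT_{\rm sum})^{4/5})$ for ConSum when $OPT_{\rm sum}\ge1$. This is $o(m)$ when $OPT_{\rm sum}=\omega(m^{3/4})$.

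The algorithm works through increasing length scales. At each scale, the number of pebbles it moves is bounded in terms of how disconnected the current placement is. What remains disconnected afterwards is charged to the pebbles that any solution must move farther than that scale. Section 3 describes the procedure for one scale.

## 2 ConMax and ConSum

### 2.1 Hardness results

We use two known facts.

**Lemma 1** (Dahlhaus et al. 1994) *Satisfiability is NP-complete for formulas with a planar incidence graph in which each clause has two or three literals and each variable occurs in exactly three clauses, one of its literals twice and the other once.*

**Lemma 2** (Valiant 1981; Itai et al. 1982) *A planar graph of maximum degree $4$ can be drawn in polynomial time on a grid of polynomial size, with vertices at grid points and edges along grid lines, without crossings.*

Planar satisfiability is also the starting point of Hanaka et al. (2026). Our gap comes from a pebble that is needed by two opposite links, an effect also noted by Lin and Ding (2026).

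**Theorem 1** *Fix $0\le\varepsilon<1/100$ and $\alpha<2-100\varepsilon$. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm always finds a placement connected at range $1+\varepsilon$ with $\mathrm{Max}\le\alpha\,OPT_{\max}$. In particular, ConMax then has no approximation factor below $2$.*

*Proof* Take a formula as in Lemma 1. Its incidence graph may be assumed connected, since components can be decided separately. Call the two literals of a variable *double* and *single*, according to their numbers of occurrences.

Draw the graph by Lemma 2. The three edges at a variable form the letter T. We may assume that the stem belongs to the single literal: if the direction opposite to that edge is in use, refine the grid and reroute the opposite edge through the unused direction. Scale the drawing so that the grid spacing is $100$. Let $B$ be the boundary of the $\ell_\infty$-neighborhood of radius $4$ of the drawing. It consists of one closed curve in each face.

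At each variable, use coordinates in which the variable is at the origin and the stem points down. Put $u_k=(1.02(k-2),0)$ for $k=0,\dots,5$, and call these six points a *row*. Erase the segment $u_0u_5$ except for the row. The three edges now end at $u_0,u_2,u_5$, and the drawing falls into one tree for each clause. Add the three polygonal paths

- $u_1,\ (-1.02,4)$;
- $u_1,\ (-1.12,-0.9),\ (-1.12,-4),\ (-4,-4)$;
- $(2.04,4),\ u_4,\ (2.04,-4),\ (4,-4)$.

These paths join the curves of $B$ in all faces around the variable. Every edge is incident to a variable, so $B$ and all the added paths form a connected set, which we call the *ground*.

Put a pebble on every row point. Put further pebbles along the ground and the clause trees, including all bends and junctions, with consecutive pebbles at most $0.91$ apart. On each curve that leaves a row point, the first pebble is placed at $\ell_\infty$-distance exactly $0.9$ from that point. The pebbles fall into *parts*: the ground, the clauses, and the individual pebbles $u_3$. By the coordinates above, pebbles in different parts are more than $1.1$ apart unless they are consecutive in a row.

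Suppose that the formula is satisfiable. If the double literal of a variable is true, take the pairs $u_0u_1$, $u_2u_3$, $u_4u_5$. Otherwise take $u_1u_2$, $u_3u_4$. Move the two members of each pair toward each other by $0.01$ each. At range $1$, every part stays connected, every clause is joined to the ground, and every $u_3$ has a neighbor. Hence $OPT_{\max}\le0.01$.

Conversely, take a placement connected at range $1+\varepsilon$ with $\mathrm{Max}<0.02-\varepsilon$. Every edge between different parts has the form $u_ku_{k+1}$. No two consecutive edges of a row are both present, because $u_k$ and $u_{k+2}$ remain more than $2+2\varepsilon$ apart. Thus each $u_3$ is a leaf, and so every clause has an edge directly to the ground.

Make the single literal true exactly when $u_1u_2$ is present. In that case $u_0u_1$ and $u_2u_3$ are absent, so $u_3u_4$ is present and $u_4u_5$ is absent. Hence every edge from a clause to the ground corresponds to a true literal, and the formula is satisfied. Since $0.01\alpha<0.02-\varepsilon$, the algorithm would decide satisfiability. □

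The next bound needs no complexity assumption.

**Theorem 2** *For every $n\ge64$ there is an instance with $\Theta(n)$ pebbles such that, for $0\le\varepsilon\le1/n$, every placement $y$ connected at range $1+\varepsilon$ satisfies $\mathrm{Max}(y)\ge\Omega(\sqrt n)\,OPT_{\max}$ or $\mathrm{Sum}(y)\ge\Omega(\sqrt n)\,OPT_{\rm sum}$.*

*Proof* Let $h=\lfloor\sqrt n\rfloor$. Place *bottom* pebbles at $(k,0)$ for $1\le|k|\le n$, *side* pebbles at $(n,k)$ for $1\le k\le h$, and *top* pebbles at $(k,h)$ for $0\le k<n$. Translating the two components toward each other gives $OPT_{\max}\le1/2$. Moving the pebble at $(0,h)$ to the origin gives $OPT_{\rm sum}\le h$.

We may assume $\mathrm{Max}(y)\le h/4$. Then no bottom pebble is adjacent to a top pebble. So a path of bottom pebbles leads from the pebble that started at $(-n,0)$ to a side pebble. Let $\xi_{-n}\le\dots\le\xi_{-1}\le\xi_1\le\dots\le\xi_n$ be the sorted final abscissae of the bottom pebbles. Because of this path, consecutive values in $[-n/2,n/2]$ differ by at most $1+\varepsilon$.

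Matching points on a line in sorted order minimizes both the maximum and the total distance. Therefore $|\xi_k-k|\le h/4$ and $\sum_k|\xi_k-k|\le\mathrm{Sum}(y)$. For $1\le k\le n/4$ we get

$$\xi_k-\xi_{-k}\le(2k-1)(1+\varepsilon)\le2k-\tfrac12,$$

so $|\xi_k-k|+|\xi_{-k}+k|\ge\frac12$. Hence $\mathrm{Sum}(y)=\Omega(n)$. □

Taking $n=\lfloor1/\varepsilon\rfloor$ gives a loss of $\Omega(\varepsilon^{-1/2})$. Taking $\varepsilon=0$ gives a loss of $\Omega(\sqrt m)$.

### 2.2 $O(1)$ approximation for ConMax and ConSum with range $1+\varepsilon$

From now on $0<\varepsilon\le1/2$ is rational and $\lambda=1+\varepsilon$. The *components* of a placement $x$ are those of $G_\lambda(x)$. All constants hidden in $O(\cdot)$ are absolute.

**Definition 4** For a partition $\Pi$ of the pebbles and $s\ge1$, the *defect* at scale $s$ is

$$\Phi_s(\Pi)=\sum_{C\in\Pi}\min(|C|,s)-\max_{C\in\Pi}\min(|C|,s).$$

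We write $\Phi_s(x)$ for the defect of the partition into the components of $x$.

The defect is zero exactly when there is one class, and it does not increase when classes are merged. Also, $\Phi_{cs}\le c\,\Phi_s$ for $c\ge1$. The following lemma is proved in Sect. 3.

**Lemma 3** *There are an integer $K$ with $1/\varepsilon\le K=O(1/\varepsilon)$ and a polynomial-time procedure* Repair *that, given a placement $x$ and an integer $r\ge1$, returns a placement $y$ such that:*

*(a) $|y_i-x_i|\le Kr$ for every $i$;*

*(b) $y_i\ne x_i$ for at most $O(K)\,\Phi_r(x)$ pebbles;*

*(c) for every placement $q$ connected at range $1$,*
$$\Phi_{Kr}(y)\le O(K)\cdot|\{i:|q_i-x_i|>r\}|.$$

**Algorithm 1** Simultaneous approximation with range $1+\varepsilon$

1. Set $x^0\leftarrow p$ and $j\leftarrow0$.
2. While $x^j$ is not connected at range $\lambda$, set $x^{j+1}\leftarrow\text{Repair}(x^j,r_j)$ with $r_j=(4K)^j$, and increase $j$ by one.
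3. Return $x^j$.

Fix any placement $q$ connected at range $1$. Let $\nu(\theta)$ be the number of pebbles with $|q_i-p_i|>\theta$. Put $\theta_0=\varepsilon/2$ and $\theta_j=r_{j-1}/2$ for $j\ge1$. Note that $\theta_{j+1}\ge2\theta_j$.

**Lemma 4** *For every $j$ reached by the algorithm, $\Phi_{r_j}(x^j)\le O(K)\,\nu(\theta_j)$. Round $j$ moves $O(K^2)\,\nu(\theta_j)$ pebbles, each by at most $8K^2\theta_j$.*

*Proof* For $j=0$, let $Y$ be the set of pebbles counted by $\nu(\varepsilon/2)$. Each component of $G_1(q)-Y$ is connected in $G_\lambda(p)$. If $Y$ is empty, the defect is therefore zero. Otherwise each such component has a neighbor in $Y$. A vertex of $Y$ is adjacent to at most five of them, since among six points in a disk of radius $1$ some two are within distance $1$. Hence $\Phi_1(p)\le6|Y|$.

For $j\ge1$, Lemma 3(a) gives

$$|x_i^{j-1}-p_i|\le K\sum_{l<j-1}r_l\le r_{j-1}/2.$$

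So $|q_i-x_i^{j-1}|>r_{j-1}$ implies $|q_i-p_i|>\theta_j$. By Lemma 3(c),

$$\Phi_{r_j}(x^j)\le4\,\Phi_{Kr_{j-1}}(x^j)\le O(K)\,\nu(\theta_j).$$

The second assertion follows from Lemma 3(a) and (b), because $Kr_j=8K^2\theta_j$ for $j\ge1$ and $Kr_0\le2K^2\theta_0$. □

**Theorem 3** *Given pebbles in the plane and a rational $0<\varepsilon\le1/2$, Algorithm 1 runs in time polynomial in the input length and returns a placement $y$ connected at range $1+\varepsilon$. For every placement $q$ connected at range $1$ and every symmetric norm $f$,*

$$\mathrm{Max}(y)\le O(\varepsilon^{-2})\,\mathrm{Max}(q)\qquad\text{and}\qquad f(d(y))\le O(\varepsilon^{-4})\,f(d(q)).$$

*Proof* First apply Lemma 4 to the placement with all pebbles at $p_1$. It shows that the algorithm has stopped by the time $\theta_j$ reaches the diameter of $p$. So the number of rounds is polynomial. Repair only uses existing positions, integer points, and points that divide a segment between integer points into $O(m)$ equal parts. Hence the bit lengths stay polynomial.

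Now take any $q$ and any $k\le m$, and let $\theta$ be the $k$th largest entry of $d(q)$. The rounds with $\theta_j<\theta$ together move each pebble by at most $16K^2\theta$. The total movement of all pebbles in the other rounds is at most

$$O(K^4)\sum_{j:\,\theta_j\ge\theta}\theta_j\,\nu(\theta_j)\ \le\ O(K^4)\sum_{i:\,d_i(q)>\theta}\ \sum_{j:\,\theta_j<d_i(q)}\theta_j\ \le\ O(K^4)\sum_{i:\,d_i(q)>\theta}d_i(q).$$

For $k=1$ the last sum is empty, which proves the bound on Max. In general it has fewer than $k$ terms, so

$$\mathrm{top}_k(d(y))\le16K^2k\theta+O(K^4)\,\mathrm{top}_k(d(q))\le O(K^4)\,\mathrm{top}_k(d(q)).$$

Ky Fan's dominance theorem (see Bhatia 1997, Chap. IV) states that if $\mathrm{top}_k(u)\le\mathrm{top}_k(v)$ for all $k$, then $f(u)\le f(v)$ for every symmetric norm $f$. This gives the second bound. □

### 2.3 ConSum with range 1

The extra range can be removed by a homothety, the tool that Anari et al. (2016) use for ConMax.

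**Corollary 1** *On instances with $OPT_{\rm sum}\ge1$, ConSum has a polynomial-time approximation at range exactly $1$ with factor $O(1+(m^2/OPT_{\rm sum})^{4/5})$.*

*Proof* The output $y$ of Algorithm 1 has diameter at most $(m-1)\lambda$. Scaling it by $1/\lambda$ about $y_1$ makes it connected at range $1$ and moves each pebble by at most $\varepsilon m$. The total cost is at most $O(\varepsilon^{-4})\,OPT_{\rm sum}+\varepsilon m^2$. Try every power of two $\varepsilon\in[1/(2m),1/2]$ and keep the cheapest result, evaluating costs up to a constant factor. One of these values is within a factor $2$ of $\min\{1/2,(OPT_{\rm sum}/m^2)^{1/5}\}$. □

## 3 Repairing one scale

This section proves Lemma 3. Put

$$t=\lceil c_0/\varepsilon\rceil,\qquad W=20rt.$$

We use three positive integer constants, fixed in the order $c_1,c_2,c_0$. Until $c_0$ is fixed in Lemma 8, no hidden constant depends on it.

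For the analysis, fix a placement $q$ connected at range $1$ and a spanning tree $T$ of $G_1(q)$. Let $E=\{i:|q_i-x_i|>r\}$. The procedure does not depend on $q$. It suffices to achieve the following:

$$\text{each pebble moves }O(W),\qquad O(t)\,\Phi_r(x)\text{ pebbles move},\qquad\Phi_W(y)=O(t|E|).\tag{1}$$

Lemma 3 then holds with $K$ a sufficiently large constant multiple of $t$.

### 3.1 Gathering

Suppose first that $m\le c_2W$. Among the disks of radius $m+2r$ centered at pebbles, choose one that contains the most pebbles, and let $B$ be the set of these pebbles. The pebbles outside $E$ are pairwise within distance $m+2r$, so $|B|\ge m-|E|$.

Let $C_0$ be a largest component of $x$. Move all of $B\setminus C_0$ onto one pebble of $B$, chosen in $C_0$ if possible. Now $B$ lies in one component, so $\Phi_W(y)\le|E|$. At most $m-|C_0|\le\max(1,m/r)\,\Phi_r(x)$ pebbles move, each by $O(W)$. This proves (1).

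From now on $m>c_2W\ge2r$. Call a pebble *active* if its component in $x$ has at least $r$ pebbles, and *loose* otherwise. Perform two steps.

1. While some loose pebble $i$ has at least $r$ loose pebbles within distance $4r$, itself included, move them all to $x_i$ and declare them active.
2. For each loose $i$ with $|x_i-x_j|\le4r$ for some $j$ that was active at the end of step 1, move $i$ to the current position of $j$ and declare it active.

Let $z$ be the resulting placement. The pebbles that are still loose are called *strays*, and they do not move in this call of Repair. The components of the subgraph of $G_\lambda(z)$ induced by the active pebbles are called *groups*.

**Lemma 5** *Gathering moves at most $2\Phi_r(x)$ pebbles, each by at most $8r$. Every group has at least $r$ pebbles, and there are at most $1+3\Phi_r(x)/r$ groups. There are $O(|E|)$ strays.*

*Proof* If $x$ has a component of size at least $r$, then at most $\Phi_r(x)$ pebbles are initially loose. Otherwise $\Phi_r(x)>m-r\ge m/2$. In both cases at most $2\Phi_r(x)$ pebbles are initially loose. The distance bound is immediate.

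Every group contains a component of $x$ of size at least $r$, or a pile formed in step 1. There are at most $1+\Phi_r(x)/r$ of the former and at most $2\Phi_r(x)/r$ of the latter.

Let $i$ be a stray. Every $j$ with $|x_j-x_i|\le4r$ was loose at the end of step 1, so there are fewer than $r$ such pebbles. Suppose $i\notin E$, and take a subtree of $T$ with $2r$ vertices that contains $i$. Each of its vertices $j$ satisfies $|q_j-x_i|\le3r$, and also $|x_j-x_i|\le4r$ if $j\notin E$. So more than $r$ of these vertices belong to $E$.

Now cut the plane into squares of side $2r$. A square containing a stray outside $E$ holds fewer than $r$ strays, and it has more than $r$ points $q_j$ with $j\in E$ within distance $3r$. Each $q_j$ is that close to $O(1)$ squares. Hence there are $O(|E|)$ strays outside $E$. □

Call a pebble *exceptional* if it is a stray or belongs to $E$, and *regular* otherwise. There are $O(|E|)$ exceptional pebbles. Every regular pebble is active and satisfies $|q_i-z_i|\le9r$.

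### 3.2 Cells

Partition the plane into half-open square *tiles* of side $20r$ with integer corners. Combine the tiles into *blocks* of $t\times t$ tiles, so a block has side $W$. The distance between two tiles, or between two blocks, is the $\ell_\infty$-distance of their grid indices. Distance $1$ means *adjacent*.

Let $N(\tau)$ be the union of the tile $\tau$ and its eight adjacent tiles. For a set $A$ of tiles, let $N(A)=\bigcup_{\tau\in A}N(\tau)$. The *pebbles of* a tile, or of a set of tiles, are the active pebbles lying there in $z$.

Let $H$ be the adjacency graph of the tiles that have pebbles. The *weight* $w(\tau)$ is the number of active pebbles in $N(\tau)$. A group that meets $\tau$ has $r$ pebbles within distance $\lambda r$ of a point of $\tau$. Therefore, for every vertex $\tau$ of $H$,

$$w(\tau)\ \ge\ r\cdot(\text{number of groups meeting }\tau)\ \ge\ r.\tag{2}$$

We partition the vertices of $H$ into *cells*. While there is an unassigned tile $\tau$, run a breadth-first search from $\tau$ among the unassigned tiles. Let $L_0,L_1,\dots$ be its layers.

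- If $L_{2t}\neq\emptyset$, choose a layer $L_\rho$ of least weight among $L_{t+1},\dots,L_{2t}$. Start a new cell with *root* $\tau$, consisting of the *core* $L_0\cup\dots\cup L_{\rho-1}$. Call $L_\rho$ the *cut layer* of this core.
- If $L_{2t}=\emptyset$, call the set of tiles reached a *remainder*. If it is adjacent to a core, add it to the cell of one such core. Otherwise make it a cell with root $\tau$.

A remainder has no unassigned neighbor when it is formed, so no two remainders are adjacent. This gives the following properties.

- Every cell is connected in $H$, and its tiles are at distance less than $6t$ from its root.
- Cores are disjoint and have at least $t$ tiles each. A cell without a core is a whole component of $H$.
- Every edge of $H$ between two cells has an end in a cut layer. Indeed, the end that was assigned first lies in a core, and the other end lies in the cut layer of that core.

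A *boundary tile* of a cell is a tile of the cell that has an $H$-neighbor in another cell.

**Definition 5** Let $\Gamma$ be a connected union of unit edges of the integer grid. The *fence* of $\Gamma$ is the set of integer points within $\ell_\infty$-distance $3$ of $\Gamma$.

The $\ell_\infty$-neighborhood of radius $3$ of $\Gamma$ is the union of the $6\times6$ squares centered at the integer points of $\Gamma$. Hence the fence is connected at range $1$ and has $O(\text{length of }\Gamma)$ points. Moreover,

$$\text{every point within distance }3\text{ of }\Gamma\text{ is within distance }1\text{ of a fence point.}\tag{3}$$

For a block $S$, let $\hat S$ be the union of the blocks at distance at most $20$ from $S$. For an abscissa $\xi$ of a point of $S$, let $\Gamma(S,\xi)$ consist of the perimeters of all blocks in $\hat S$ and the vertical segment across $S$ at abscissa $\lfloor\xi\rfloor$. Fix $c_1$ so that the fence of $\Gamma(S,\xi)$ always has at most $c_1W$ points.

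**Definition 6** A block is *rich* if it has at least $c_1W$ pebbles. A cell is *crowded* if some rich block is at distance at most $11$ from the block containing its root. Otherwise the cell is *thin*.

**Lemma 6** *A thin cell $A$ has $O(W)$ pebbles, $O(t)$ tiles and $O(1)$ boundary tiles. Only $O(1)$ groups have pebbles both inside and outside $A$.*

*Proof* Consider the vertices $\tau$ of $H$ within distance $10t$ of the root of $A$. Their neighborhoods $N(\tau)$ are covered by $23^2$ blocks, none of them rich. So their total weight is at most $9\cdot23^2c_1W=O(tr)$. Together with (2), this proves the first two bounds.

An edge of $H$ that leaves $A$ has an end in the cut layer of a core whose root is within distance $8t$ of the root of $A$. The layers $L_0,\dots,L_{2t}$ of the search that produced such a core lie within distance $10t$ of the root of $A$. Each core has weight at least $tr$, so there are $O(1)$ such cores. Each of their cut layers is the lightest of $t$ layers of total weight $O(tr)$. Hence the union $\Lambda$ of these cut layers has weight $O(r)$.

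By (2), $\Lambda$ has $O(1)$ tiles and meets $O(1)$ groups. Every boundary tile of $A$ belongs to $\Lambda$ or is adjacent to it. Every group with pebbles inside and outside $A$ meets $\Lambda$. □

Fix $c_2$ so that every thin cell has at most $c_2W-r$ pebbles.

### 3.3 Frames for thin cells

We try to rearrange the pebbles of a thin cell into one connected set that keeps all links to the outside.

**Definition 7** Let $A$ be a thin cell with $b\ge1$ boundary tiles. Its *terminals* are the lower left corners of these tiles. Consider the trees with straight edges whose vertices are the terminals and at most $b$ other corners of tiles in $N(A)$. Choose one that minimizes $\sum_e\lceil|e|/\lambda\rceil$, and divide each edge $e$ into $\lceil|e|/\lambda\rceil$ equal parts. The *frame* of $A$ consists of the vertices of this subdivided tree and the fences of the perimeters of the boundary tiles. A thin cell *fits* if it has a boundary tile and has at least as many pebbles as its frame has points.

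A frame is connected at range $\lambda$. Since $b=O(1)$ and $t\le m$, it can be found in polynomial time: compute a minimum spanning tree for each choice of extra corners.

For the analysis, call a cell $A$ *damaged* if at least $r$ exceptional pebbles $i$ have $z_i\in N(A)$ or $q_i\in N(A)$. A point lies in $N(A)$ for at most nine cells $A$, so

$$\text{there are }O(|E|/r)\text{ damaged cells.}\tag{4}$$

**Lemma 7** *Let $v_0,\dots,v_k$ be a path in $T$. Suppose that $v_0$ is a regular pebble of a tile $\tau$ in an undamaged cell, and that $v_1,\dots,v_{k-1}$ are exceptional. Then $q_{v_k}\in N(\tau)$. If $v_k$ is regular, then also $z_{v_k}\in N(\tau)$.*

*Proof* For $l\le\min(k,r)$ we have $|q_{v_l}-z_{v_0}|\le10r$, so $q_{v_l}\in N(\tau)$. If $k>r$, then $v_1,\dots,v_r$ would make the cell damaged. Hence $k\le r$. If $v_k$ is regular, then $|z_{v_k}-z_{v_0}|\le19r$. □

The next lemma is the only place in this section where the extra range is needed.

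**Lemma 8** *If $c_0$ is large enough, every undamaged thin cell fits.*

*Proof* Let $A$ be such a cell, with $M$ pebbles and $b$ boundary tiles. Let $U$ consist of the regular pebbles of $A$ and the exceptional pebbles $i$ with $q_i\in N(A)$. Then $|U|<M+r\le c_2W<m$. Draw the forest $T[U]$ at the positions $q$. Its vertices lie in $N(A)$, and its total length is at most $M+r$. Call a component of this forest a *piece* if it contains a regular pebble.

We claim that every piece contains a regular pebble of a boundary tile. Since $U$ does not contain all pebbles, some path of $T$ starts at a regular pebble of the piece and stays in the piece until its last vertex $v\notin U$. Shorten the path so that it starts at the last regular pebble $v_0$ before $v$. Let $\tau$ be the tile of $v_0$. By Lemma 7, $q_v\in N(A)$. As $v\notin U$, the pebble $v$ is regular and is not a pebble of $A$. Lemma 7 now gives $z_v\in N(\tau)$, so $\tau$ is a boundary tile. This proves the claim. *Label* the piece with the terminal of $\tau$, which is within $O(r)$ of $q_{v_0}$.

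Next we give each tile $\tau\in A$ a label and an *anchor*, a point within $O(r)$ of $\tau$. For a boundary tile, both are its own terminal. For any other tile, $N(\tau)$ contains at least $r$ active pebbles by (2), and all of them are pebbles of $A$. One of them, say $i$, is regular because $A$ is undamaged. The anchor of $\tau$ is $q_i$, and its label is the label of the piece containing $i$. In particular, $b\ge1$.

Every terminal is the label of a tile, and $A$ is connected in $H$. So there are $b-1$ pairs of adjacent tiles of $A$ whose pairs of labels form a spanning tree on the terminals. For each such pair, join the two anchors by a segment. Add each piece that contains one of these anchors, once only, together with a segment of length $O(r)$ from the piece to its label. The result is a connected network that contains all terminals and has length at most $M+O(br)$.

Take a minimal subtree of this network that contains the terminals, and shortcut its nonterminal vertices of degree two. Fewer than $b$ nonterminal vertices remain. Move each of them to a corner of its tile, which adds $O(br)$ to the length. This yields a tree allowed in Definition 7. Since $b=O(1)$, the frame has at most $M/\lambda+cr$ points, fences included, for a constant $c$ independent of $c_0$.

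Finally, $b\ge1$ implies that $A$ has a core. Summing (2) over the tiles of $A$ that are not boundary tiles gives $M\ge(t-b)r/9$. Therefore

$$M-\frac M\lambda\ \ge\ \frac{2\varepsilon}3\cdot\frac{(t-b)r}9\ \ge\ \frac{2(c_0-b)}{27}\,r.$$

This is at least $cr$ for a sufficiently large constant $c_0$. □

### 3.4 Merging the groups

Call a cell *safe* if it is crowded or fits. The procedure can test this without knowing $q$. By Lemma 8, every unsafe cell is thin and damaged.

A *safe pair* consists of two active pebbles whose tiles are equal or adjacent and both belong to safe cells. Let $\Pi$ be the finest partition of all pebbles that splits no group and no safe pair. Strays are singleton classes. All pebbles of a safe cell lie in one class, and adjacent safe cells share their class.

**Lemma 9** $\Phi_W(\Pi)=O(t|E|)$.

*Proof* We bound the sum of $\min(|C|,W)$ over the classes $C$, omitting at most one class. The strays contribute $O(|E|)$.

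Let $A$ be an unsafe cell. A group contained in $A$ has no member in a safe pair, so it is a class by itself. By Lemma 6, these classes have total size $O(W)$, and only $O(1)$ other classes meet $A$. Also, only $O(1)$ safe cells are adjacent to $A$. So the classes that meet $A$, or meet a safe cell adjacent to $A$, contribute $O(W)$. By (4), the total over all unsafe cells is $O(W|E|/r)=O(t|E|)$.

Every remaining class meets only safe cells whose neighbors are all safe. It therefore contains all pebbles of some component of $H$. By (4), only $O(|E|/r)$ components of $H$ contain a damaged cell, and the corresponding classes contribute $O(t|E|)$.

Finally, consider a component of $H$ with no damaged cell. By (2), it has a regular pebble. Follow the path in $T$ from this pebble to any other regular pebble, and apply Lemma 7 between consecutive regular vertices. This shows that the component contains every regular pebble. So there is at most one such component, and its class is the one we omit. □

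It remains to connect each class of $\Pi$ while moving few pebbles.

**Lemma 10** *From $z$ one can compute in polynomial time a placement $y$ in which every class of $\Pi$ lies in one component. Only $O(t)\,\Phi_r(x)$ pebbles move, each by $O(W)$.*

*Proof* Throughout this proof we ignore the strays. Choose a minimal set of safe pairs that, together with the groups, generates $\Pi$. By Lemma 5 it has at most $3\Phi_r(x)/r$ pairs. *Select* the cells that contain their members. For each selected crowded cell, also select a rich block that makes it crowded.

There are three stages, and the moves within a stage are simultaneous. To move pebbles *onto* a finite set means to put them all on its points, with at least one pebble on each point. We check that no stage separates two pebbles that were in the same component.

*Stage 1.* Move the pebbles of each selected thin cell onto its frame.

The pebbles of such a cell become connected. Consider a former edge $ij$ with $i$ in the cell and $j$ outside it. The tile of $i$ is a boundary tile, and $z_j$ is within distance $2$ of its perimeter. If $j$ does not move, it is adjacent to the frame by (3). If $j$ moves, the two frames share a common corner of the tiles of $i$ and $j$.

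*Stage 2.* For each selected block $S$, take the $c_1W$ leftmost pebbles now in $S$, breaking ties arbitrarily. Let $\xi$ be their largest abscissa. Move them onto the fence of $\Gamma(S,\xi)$, which we denote by $F_S$.

There are enough pebbles, because every cell that meets a rich block is crowded and so was not moved in Stage 1. Consider a former edge $ij$ with $i$ moved onto $F_S$.

- If $j$ stays and lies outside $S$, it is within distance $2$ of the perimeter of $S$.
- If $j$ stays and lies in $S$, its abscissa is in $[\xi,\xi+2]$, so it is within distance $3$ of the vertical segment.
- If $j$ moves onto $F_{S'}$, then $S'$ is equal or adjacent to $S$, and the two fences share a point.

In the first two cases $j$ is adjacent to $F_S$ by (3). So $i$ and $j$ remain in one component.

*Stage 3.* Consider a component $C$ that meets $\hat S$ for some selected block $S$ but does not contain the pebbles on $F_S$. By (3), no pebble of $C$ is within distance $3$ of the perimeter of a block of $\hat S$. So $C$ lies inside a single block $Q\subseteq\hat S$. In particular, it contains no pebble moved in Stage 2. Treat each such component once, as follows.

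- If $|C|<c_1W$, move all of $C$ to a corner of $Q$.
- Otherwise take the $c_1W$ leftmost pebbles of $C$, with largest abscissa $\xi$. Move them onto the fence of the vertical segment across $Q$ at abscissa $\lfloor\xi\rfloor$.

As in Stage 2, $C$ stays connected. It now has a pebble at an integer point of the perimeter of $Q$. So it is joined to $F_S$ for every selected $S$ with $Q\subseteq\hat S$.

Let $y$ be the final placement. For a selected block $S$, every pebble that was in $\hat S$ after Stage 1 is connected to $F_S$ in $y$. Indeed, if Stage 2 moved it onto $F_{S'}$, then $S'\subseteq\hat S$ and the two fences share a point. Otherwise it was still in $\hat S$ when Stage 3 began.

Now take a chosen pair $i,j$, with tiles $\tau,\sigma$. If both cells are thin, their frames coincide or share a common corner of $\tau$ and $\sigma$. Otherwise, say the cell of $i$ is crowded, with selected block $S$. Both tiles are within distance $6t$ of the root of this cell, so their closures lie in $\hat S$. After Stage 1, $i$ is in $\hat S$. At that time $j$ is either still in $\sigma$, or connected through its frame to a pebble at a corner of the boundary tile $\sigma$. So both $i$ and $j$ are connected to $F_S$ in $y$. Thus all chosen pairs are joined, and every class of $\Pi$ lies in one component.

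Stages 1 and 2 move $O(W)$ pebbles for each chosen pair. Stage 3 moves at most $c_1W$ pebbles for each component it treats. It does not treat a component containing some $F_S$, so by Lemma 5 it treats at most $3\Phi_r(x)/r$ components. In total, $O(W/r)\,\Phi_r(x)=O(t)\,\Phi_r(x)$ pebbles move. Each stage moves a pebble by $O(W)$. □

**Algorithm 2** Repair$(x,r)$

1. If $m\le c_2W$, merge the pebbles of the fullest disk as in Sect. 3.1 and return.
2. Gather the loose pebbles to obtain $z$.
3. Build $H$, its cells, and the frames of the thin cells. Determine the safe cells.
4. Choose a minimal generating set of safe pairs and perform the three stages of Lemma 10.

Lemmas 5 and 10 give the first two bounds in (1). Lemmas 9 and 10 give $\Phi_W(y)\le\Phi_W(\Pi)=O(t|E|)$. This proves Lemma 3 and completes the proof of Theorem 3.

## 4 Concluding remarks

We have shown that in the plane, with range $1+\varepsilon$, a single placement approximates ConMax, ConSum and every other symmetric norm within a factor that depends only on $\varepsilon$. We have also shown that ConMax has no factor below $2$ at range $1$ unless $\mathcal P=\mathcal{NP}$. We made no attempt to optimize the absolute constants or the exponent of the running time, and both are large.

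The best simultaneous factor lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-4})$, and its exponent remains to be determined. Our proof uses the fact that a square of side $W$ can be fenced with $O(W)$ pebbles, so higher dimensions would need a different way of preserving links. We also ask whether ConSum with range $1+\varepsilon$ has an approximation scheme for each fixed $\varepsilon$.
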